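\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rk}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\capa}{\mathrm{cap}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title[Short proofs for Metropolis-Hastings reversiblizations]{On short proofs of the geometric and comparison theorems for Metropolis-Hastings reversiblizations of finite chains}
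\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\mu$ be a positive distribution on a finite set and let $Q$ be an irreducible proposal generator. Choi and Huang showed that the Metropolis-Hastings generators $M_1$ and $M_2$ are $\ell^1$ projections of $Q$ onto the $\mu$-reversible generators, and compared their hitting times, mixing times, spectral gaps, asymptotic variances, large deviations and capacities. We give short self-contained proofs. One triangle inequality identifies all the projections. Expanding one square orders hitting times, asymptotic variances and capacities, and the same lines compare a non-reversible $\mu$-stationary $Q$ with its additive reversiblization. The constant in the mixing time comparison improves from order $1/\min_x\mu(x)$ to $1+\frac12\log_2(1/\min_x\mu(x))$. Capacity is weighted by the holding rates, as in the Dirichlet principle, and the commute time comparison assumes that $M_1$ is irreducible. A three-state example shows that both provisos are necessary.
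\end{abstract}

\maketitle

\section{Introduction}

In this paper, we revisit the main results of \citet{CH20} on the two continuous-time Metropolis-Hastings (MH) generators $M_1$ and $M_2$ on a finite state space. Their Theorem 3.1 says that $M_1$, $M_2$ and their convex combinations are $\mu$-reversible generators closest to the proposal $Q$. Their Theorem 4.1 compares $M_1$ with $M_2$ under six criteria. When $\mu$ is stationary for $Q$, their Theorem 4.2 brings $Q$ and its additive reversiblization $\bar Q$ into the comparison. We prove all three theorems.

The original comparison proofs import separate results for the different criteria, and for the reversible and non-reversible cases. They use the hitting time comparisons of \citet{HM18}, the equivalence of mixing and hitting times of \citet{Oliveira12}, two theorems of \citet{LM08}, a non-reversible variance comparison of Huang and Mao, the Donsker-Varadhan formula, a bound of \citet{Bie16}, the commute time identity, the Dirichlet principle, and its minimax extension by \citet{GL14}. None of these is assumed here. We replace the variational principles by the single inequality \eqref{eq:square}, which needs only the slower chain to be reversible. The two comparison theorems thereby become one. As background we use only the Markov property at the first jump, the diagonalization of a symmetric matrix, and the facts that an irreducible finite chain has finite mean hitting times and only constant harmonic functions.

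Two points in the statements of \citet{CH20} need care. Their displayed definition of capacity omits the holding rates, although the Dirichlet principle in their proof requires them, so we include them. Also, their commute time inequality tacitly assumes that $M_1$ is irreducible. We assume this for that inequality only. Without these provisos the two inequalities are false.

We proceed as follows. Section \ref{sec:M1M2} introduces the generators and their Dirichlet forms. The geometric theorem is proved in Section \ref{sec:geom} and the comparison theorems in Section \ref{sec:compare}, where we also discuss the closest earlier arguments. Section \ref{sec:ex} gives two examples, which explain the provisos above and the role of reversibility.

\section{Metropolis-Hastings generators: $M_1$ and $M_2$}\label{sec:M1M2}

Throughout, $\X$ is a finite set with at least two points, $\mu$ is a distribution on $\X$ with $\mu_{min}:=\min_x\mu(x)>0$, and $Q$ is an irreducible generator on $\X$. Generators have zero row sums, so we specify only their off-diagonal entries. The reversal $K^*$ of a generator $K$ is the generator given by
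$$\mu(x)K^*(x,y)=\mu(y)K(y,x),\qquad x\neq y.$$
The set of $\mu$-reversible generators is $\cR(\mu):=\{K;~K=K^*\}$.

\begin{definition}[MH generators and additive reversiblization]
For $x\neq y$, let
$$M_1(x,y):=\min\{Q(x,y),Q^*(x,y)\},\qquad M_2(x,y):=\max\{Q(x,y),Q^*(x,y)\},$$
and let $\bar Q:=(Q+Q^*)/2$.
\end{definition}

We write $K\preceq K'$ if $K(x,y)\leq K'(x,y)$ for all $x\neq y$. This is the ordering of \citet{Pesk73}, except that we do not ask for a common stationary distribution. The $\ell^1$ distance between generators is
$$d_\mu(K,K'):=\sum_{x\neq y}\mu(x)|K(x,y)-K'(x,y)|.$$
For real functions $f,g$ on $\X$, put $\mu(f):=\sum_x\mu(x)f(x)$, $\langle f,g\rangle_\mu:=\mu(fg)$ and
$$\cE_K(f,g):=\langle -Kf,g\rangle_\mu.$$
The form $\cE_K$ is symmetric when $K\in\cR(\mu)$. We shall need the following standard facts.

\begin{lemma}\label{lem:basic}
In the above setting:
\begin{enumerate}
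\item\label{it:rev} Reversal preserves $\preceq$ and $d_\mu$. The generators $M_1\preceq\bar Q\preceq M_2$ lie in $\cR(\mu)$.
\item\label{it:form} If $\mu$ is stationary for $K$, then
\begin{equation}\label{eq:form}
\cE_K(f,g)+\cE_K(g,f)=\sum_{x\neq y}\mu(x)K(x,y)\big(f(y)-f(x)\big)\big(g(y)-g(x)\big).
\end{equation}
In particular, $\cE_K(f,f)\geq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Reversal transposes the array $(\mu(x)K(x,y))_{x\neq y}$. The entrywise minimum, mean and maximum of an array and its transpose are symmetric. This gives item \eqref{it:rev}. For item \eqref{it:form}, the right side of \eqref{eq:form} expands to $\mu\big(K(fg)-fKg-gKf\big)$, and $\mu(K(fg))=0$ by stationarity.
\end{proof}

\section{Geometric interpretation of $M_1$ and $M_2$}\label{sec:geom}

The view of the MH algorithm as an $\ell^1$ projection is due to \citet{BD01}. Other discrepancies were studied by \citet{DM09} and \citet{CW23}, and the latter call invariance under reversal the bisection property. The proof in \citet{CH20} splits the pairs of states into two half spaces, estimates a perturbation of each entry, and computes the distances to $M_1$, $M_2$ and their convex combinations in turn. Invariance under reversal makes these steps unnecessary: a reversible generator is equidistant from $Q$ and $Q^*$, so it is closest to $Q$ exactly when it lies between them. The resulting statement contains \citet[Theorem 3.1]{CH20}.

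\begin{theorem}\label{thm:geom}
The minimum of $d_\mu(Q,N)$ over $N\in\cR(\mu)$ is $\frac12d_\mu(Q,Q^*)$. It is attained exactly by those $N\in\cR(\mu)$ with $M_1\preceq N\preceq M_2$, and in particular by $\alpha M_1+(1-\alpha)M_2$ for $\alpha\in[0,1]$. Under the extra constraint $N\preceq Q$ (resp.~$N\succeq Q$), the only minimizer is $M_1$ (resp.~$M_2$).
\end{theorem}

\begin{proof}
If $N=N^*$, then $d_\mu(Q,N)=d_\mu(Q^*,N)$, so
$$2d_\mu(Q,N)=d_\mu(Q,N)+d_\mu(N,Q^*)\geq d_\mu(Q,Q^*).$$
Equality holds if and only if each off-diagonal entry of $N$ lies between those of $Q$ and $Q^*$, that is, $M_1\preceq N\preceq M_2$.

Since $M_1\preceq Q$, a minimizer $N$ under the constraint $N\preceq Q$ is a global minimizer, so $N\succeq M_1$. Reversing the constraint gives $N\preceq Q^*$, so also $N\preceq M_1$. The same argument with the order reversed applies to $M_2$.
\end{proof}

\section{Performance comparisons between $Q$, $\bar Q$, $M_1$ and $M_2$}\label{sec:compare}

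We first list the parameters to be compared. Let $(X_t)_{t\geq0}$ be a chain with generator $K$ and stationary distribution $\mu$, where $K$ is irreducible or $\mu$-reversible. We allow reducible chains because $M_1$ can be reducible.

\begin{itemize}
\item (Hitting times) For $A\subseteq\X$, let $\tau_A=\tau_A(K):=\inf\{t\geq0;~X_t\in A\}$, with $\inf\emptyset=\infty$ and $\tau_y:=\tau_{\{y\}}$. Let $\tau_A^+$ be the same infimum over times at or after the first jump. The average hitting time and the commute time are
$$t_{av}(K):=\sum_y\mu(y)\E_\mu(\tau_y),\qquad t_{com}^{x,y}(K):=\E_x(\tau_y)+\E_y(\tau_x).$$

\item (Total variation mixing time) Let $t_{mix}(K):=\inf\{t\geq0;~\Delta_K(t)<1/4\}$, where
$$\Delta_K(t):=\max_x\frac12\sum_y|e^{tK}(x,y)-\mu(y)|=\max_{x,A}|e^{tK}\one_A(x)-\mu(A)|.$$

\item (Spectral gap) Let $\lambda_2(K):=\inf\{\cE_K(f,f);~\mu(f)=0,\ \mu(f^2)=1\}$ and $t_{rel}(K):=1/\lambda_2(K)$.

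\item (Asymptotic variance) For $\mu(h)=0$, let $\sigma^2(h,K):=2\langle h,u\rangle_\mu$, where $-Ku=h$. If $K$ is irreducible, its kernel consists of the constants, so $u$ exists and is unique up to a constant. If $K$ is reversible, the value does not depend on the solution $u$, by symmetry of $\cE_K$. We set $\sigma^2(h,K):=\infty$ if there is no solution.

\item (Large deviations) The rate function of the occupation measure, at a distribution $\nu$ on $\X$, is
$$I(K,\nu):=\sup_{u>0}\Big(-\sum_x\nu(x)\frac{Ku(x)}{u(x)}\Big).$$

\item (Capacity) For disjoint $A,B\subseteq\X$, as in \citet[Definition 2.1]{GL14},
$$\capa(A,B,K):=\sum_{x\in A}\mu(x)\,|K(x,x)|\,\PP_x(\tau_B^+<\tau_A^+).$$
\end{itemize}

All the comparisons are instances of one statement, in which $L$ need not be reversible.

\begin{theorem}[Comparison with a reversible chain]\label{thm:general}
Let $S\in\cR(\mu)$, and let $L$ be an irreducible generator with stationary distribution $\mu$. Suppose that
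\begin{equation}\label{eq:hyp}
\cE_S(f,f)\leq\cE_L(f,f)\qquad\text{for all }f:\X\to\mathbb{R}.
\end{equation}
Then the following hold, with infinite values allowed.
\begin{enumerate}
\item\label{it:hit} (Hitting times) For $\lambda>0$ and $A\subseteq\X$,
$$\E_\mu(e^{-\lambda\tau_A(S)})\leq\E_\mu(e^{-\lambda\tau_A(L)}),\qquad \E_\mu(\tau_A(S))\geq\E_\mu(\tau_A(L)),$$
and $t_{av}(S)\geq t_{av}(L)$.
\item\label{it:mix} (Total variation mixing time) With $C_\mu:=1+\frac12\log_2(1/\mu_{min})$,
$$t_{mix}(L)\leq C_\mu\,t_{mix}(S).$$
\item\label{it:gap} (Spectral gap) $\lambda_2(S)\leq\lambda_2(L)$, that is, $t_{rel}(S)\geq t_{rel}(L)$.
\item\label{it:var} (Asymptotic variance) $\sigma^2(h,S)\geq\sigma^2(h,L)$ whenever $\mu(h)=0$.
\item\label{it:ld} (Large deviations) $I(S,\nu)\leq I(L,\nu)$ for every distribution $\nu$.
\item\label{it:cap} (Capacity) $\capa(A,B,S)\leq\capa(A,B,L)$ for disjoint $A,B\subseteq\X$. If $S$ is irreducible, then also $t_{com}^{x,y}(S)\geq t_{com}^{x,y}(L)$ for all $x,y$.
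\end{enumerate}
\end{theorem}

\begin{theorem}[Comparison between $Q$, $\bar Q$, $M_1$ and $M_2$]\label{thm:MH}
The conclusions of Theorem \ref{thm:general} hold for
$$(S,L)=(M_1,M_2),\quad(M_1,\bar Q),\quad(\bar Q,M_2).$$
If $\mu$ is stationary for $Q$, they also hold for $(S,L)=(\bar Q,Q)$. When $S=M_1$, the commute time inequality assumes that $M_1$ is irreducible.
\end{theorem}

\begin{rk}
The first pair gives \citet[Theorem 4.1]{CH20}. The other three together give \citet[Theorem 4.2]{CH20}, with mixing constants $C_\mu$ and $C_\mu^2$. (In item (5) there, $I(Q,\mu)$ is a misprint for $I(Q,\nu)$.) The original proof yields a constant of order $1/\mu_{min}$ in place of $C_\mu$.
\end{rk}

\begin{rk}
The closest earlier treatment is that of \citet{RS16}, who consider the same class of perturbations for the spectral gap, the asymptotic variance and large deviations. For the variance they use operator square roots, with one argument for reversible perturbations and another for irreversible ones. For large deviations they assume the Donsker-Varadhan formula. We borrow their test function $\sqrt{\nu/\mu}$, see also \citet{Bie16}, and prove the half of that classical formula which is needed.

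The other ingredients are also classical. Inequality \eqref{eq:square} below is the completion of the square behind Dirichlet's principle and behind variational proofs of Peskun's theorem, such as that of \citet{AV16}. Expressions for capacities and commute times through $\cE_K$ appear in \citet{DS17} and \citet{GL14}. Item \eqref{it:mix} uses the usual bounds between mixing and relaxation times, see \citet[Chapters 12 and 20]{LP17}. Our contribution is to apply the square directly to the potentials of the two chains, so that no variational formula has to be established for either of them.
\end{rk}

\subsection{Proof of Theorem \ref{thm:general}}

Let $K$ stand for either $S$ or $L$. For $\lambda\geq0$, put $\cE_K^\lambda(f,g):=\langle(\lambda-K)f,g\rangle_\mu$. The form $\cE_S^\lambda$ is symmetric and non-negative. Expanding $\cE_S^\lambda(u_S-u_L,u_S-u_L)\geq0$ and applying \eqref{eq:hyp} to the last term, we obtain, for any two functions $u_S$ and $u_L$,
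\begin{equation}\label{eq:square}
0\leq\cE_S^\lambda(u_S,u_S)-2\,\cE_S^\lambda(u_S,u_L)+\cE_L^\lambda(u_L,u_L).
\end{equation}
Here $S$ acts only on $u_S$ and $L$ acts only on $u_L$. So if $u_K$ solves an equation for $K$, all three terms can be read off. We make three such choices.

\medskip
\noindent\emph{Item \eqref{it:hit}.} For $\lambda>0$, take
$$u_K(x):=\E_x\int_0^{\tau_A(K)}e^{-\lambda t}\,dt=\frac{1-\E_x(e^{-\lambda\tau_A(K)})}{\lambda}.$$
Then $u_K=0$ on $A$, and conditioning on the first jump gives $(\lambda-K)u_K=1$ off $A$. Thus $\cE_K^\lambda(u_K,f)=\mu(f)$ for every $f$ vanishing on $A$, and \eqref{eq:square} reads
$$0\leq\mu(u_S)-2\mu(u_L)+\mu(u_L)=\mu(u_S)-\mu(u_L).$$
This is the order of the Laplace transforms. Monotone convergence as $\lambda\downarrow0$ orders the means. Averaging over $A=\{y\}$ with weights $\mu(y)$ orders $t_{av}$.

\medskip
\noindent\emph{Item \eqref{it:var}.} We may assume that $\sigma^2(h,S)<\infty$. Take $\lambda=0$ and let $-Ku_K=h$. Then \eqref{eq:square} reads
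$$0\leq\langle h,u_S\rangle_\mu-2\langle h,u_L\rangle_\mu+\langle h,u_L\rangle_\mu=\tfrac12\sigma^2(h,S)-\tfrac12\sigma^2(h,L).$$

\medskip
\noindent\emph{Item \eqref{it:cap}.} Take $\lambda=0$ and $u_K(x):=1-\PP_x(\tau_B(K)<\tau_A(K))$, which is $1$ on $A$ and $0$ on $B$. Conditioning on the first jump gives $Ku_K=0$ off $A\cup B$, and
$$-Ku_K(x)=|K(x,x)|\,\PP_x(\tau_B^+<\tau_A^+),\qquad x\in A.$$
Thus $\cE_K(u_K,f)=\capa(A,B,K)$ for every $f$ equal to $1$ on $A$ and $0$ on $B$, and \eqref{eq:square} reads
$$0\leq\capa(A,B,S)-2\,\capa(A,B,S)+\capa(A,B,L).$$

The commute time inequality is a case of item \eqref{it:var}. Indeed, for irreducible $K$, let $m_y(z):=\E_z(\tau_y(K))$. The function $-Km_y$ equals $1$ off $y$ and has $\mu$-mean zero, so it is $1-\one_y/\mu(y)$. Hence $u=m_y-m_x$ solves $-Ku=h$ for $h:=\one_x/\mu(x)-\one_y/\mu(y)$, which does not depend on $K$, and
$$\tfrac12\sigma^2(h,K)=u(x)-u(y)=t_{com}^{x,y}(K).$$

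\medskip
\noindent\emph{Item \eqref{it:gap}.} This is immediate from \eqref{eq:hyp}.

\medskip
\noindent\emph{Item \eqref{it:ld}.} With $f:=\sqrt{\nu/\mu}$, the definition reads $I(K,\nu)=\sup_{u>0}\cE_K(u,f^2/u)$. The arithmetic-geometric mean inequality gives
$$\big(u(y)-u(x)\big)\Big(\frac{f(y)^2}{u(y)}-\frac{f(x)^2}{u(x)}\Big)\leq\big(f(y)-f(x)\big)^2.$$
By \eqref{eq:form} and symmetry, $\cE_S(u,f^2/u)\leq\cE_S(f,f)$. Therefore
$$I(S,\nu)\leq\cE_S(f,f)\leq\cE_L(f,f)=\lim_{\epsilon\downarrow0}\cE_L\Big(f+\epsilon,\frac{f^2}{f+\epsilon}\Big)\leq I(L,\nu).$$

\medskip
\noindent\emph{Item \eqref{it:mix}.} Let $\gamma:=\lambda_2(S)$. As $S$ is self-adjoint on the mean zero functions, there is a mean zero $\varphi$ with $S\varphi=-\gamma\varphi$, scaled so that $\varphi(x)=\max|\varphi|=1$ at some $x$. Then
$$e^{-\gamma t}=\sum_y\big(e^{tS}(x,y)-\mu(y)\big)\varphi(y)\leq2\Delta_S(t).$$
Next, for $A\subseteq\X$, the function $f_t:=e^{tL}\one_A-\mu(A)$ has mean zero, so \eqref{eq:hyp} gives
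$$\frac{d}{dt}\mu(f_t^2)=-2\cE_L(f_t,f_t)\leq-2\gamma\mu(f_t^2).$$
Since $\mu(f_0^2)\leq1/4$, we get $\mu_{min}\max f_t^2\leq\mu(f_t^2)\leq e^{-2\gamma t}/4$, and hence
$$2\Delta_L(t)\leq\mu_{min}^{-1/2}e^{-\gamma t}.$$
Now if $\Delta_S(t)<1/4$, then $e^{-\gamma t}<1/2$, so $2\Delta_L(C_\mu t)<\mu_{min}^{-1/2}\,2^{-C_\mu}=1/2$. \qed

\subsection{Proof of Theorem \ref{thm:MH}}

The generators $\bar Q$ and $M_2$ are irreducible because $M_2\succeq\bar Q\succeq Q/2$. By Lemma \ref{lem:basic},
$$\cE_{M_1}(f,f)\leq\cE_{\bar Q}(f,f)\leq\cE_{M_2}(f,f).$$
If $\mu$ is stationary for $Q$, then \eqref{eq:form} also gives $\cE_{\bar Q}(f,f)=\cE_Q(f,f)$, because $(f(y)-f(x))^2$ is symmetric in $x$ and $y$. So Theorem \ref{thm:general} applies to all four pairs. \qed

\section{Examples}\label{sec:ex}

We close with two examples, both with $\mu$ uniform. The first justifies the provisos made in the introduction. The second shows that the reversibility of $S$ cannot be dropped from Theorem \ref{thm:general}.

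\subsection{Holding rates and irreducibility on three states}

Let $\X=\{1,2,3\}$ and $\delta\in\{0,1\}$, and take
$$Q(1,2)=Q(2,1)=2,\quad Q(2,3)=Q(3,1)=1,\quad Q(1,3)=0,\quad Q(3,2)=\delta.$$
On the edges $\{1,2\},\{2,3\},\{1,3\}$, the rates of $M_1$ are $2,\delta,0$ and those of $M_2$ are $2,1,1$.

If $\delta=1$, both chains are irreducible. The probability $\PP_1(\tau_2^+<\tau_1^+)$ is $1$ for $M_1$ and $\frac23+\frac13\cdot\frac12=\frac56$ for $M_2$. The capacity inequality would therefore fail without the factor $|K(x,x)|$.

If $\delta=0$, then $M_1$ is reducible and $t_{com}^{1,2}(M_1)=1$. For $M_2$, the means $a=\E_1(\tau_2)$ and $b=\E_3(\tau_2)$ satisfy $3a=1+b$ and $2b=1+a$, so $a=3/5$. By symmetry $t_{com}^{1,2}(M_2)=6/5>1$, and the commute time inequality fails.

\subsection{Comparing $Q$ and $M_2$ on a directed cycle}

This is the continuous-time form of an example of Lyons and Peres, reported in \citet{DS17}. On $\mathbb{Z}/n\mathbb{Z}$ with $n\geq5$, let $Q$ jump from $x$ to $x+1$ at rate $1$. Then $M_2$ jumps to each neighbour at rate $1$, so $\cE_Q(f,f)\leq\cE_{M_2}(f,f)$. A commute under $Q$ is one full turn, while the gambler's ruin formula gives $t_{com}^{0,k}(M_2)=k(n-k)$ for $0<k<n$. Thus
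$$t_{com}^{0,2}(Q)=n<2(n-2)=t_{com}^{0,2}(M_2).$$
In particular, the comparison between $Q$ and $M_2$ suggested in \citet[Remark 4.1]{CH20} does not hold for commute times.

\begin{thebibliography}{99}

\bibitem[Andrieu and Vihola(2016)]{AV16}
C.~Andrieu and M.~Vihola. Establishing some order amongst exact approximations of MCMCs. \emph{Ann. Appl. Probab.}, 26(5):2661--2696, 2016.

\bibitem[Bierkens(2016)]{Bie16}
J.~Bierkens. Non-reversible Metropolis-Hastings. \emph{Stat. Comput.}, 26(6):1213--1228, 2016.

\bibitem[Billera and Diaconis(2001)]{BD01}
L.~J. Billera and P.~Diaconis. A geometric interpretation of the Metropolis-Hastings algorithm. \emph{Statist. Sci.}, 16(4):335--339, 2001.

\bibitem[Choi and Huang(2020)]{CH20}
M.~C.~H. Choi and L.-J. Huang. On hitting time, mixing time and geometric interpretations of Metropolis-Hastings reversiblizations. \emph{J. Theoret. Probab.}, 33:1144--1163, 2020. References are to arXiv:1810.11763.

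\bibitem[Choi and Wolfer(2023)]{CW23}
M.~C.~H. Choi and G.~Wolfer. Systematic approaches to generate reversiblizations of Markov chains. arXiv:2303.03650, 2023.

\bibitem[Diaconis and Miclo(2009)]{DM09}
P.~Diaconis and L.~Miclo. On characterizations of Metropolis type algorithms in continuous time. \emph{ALEA}, 6:199--238, 2009.

\bibitem[Doyle and Steiner(2017)]{DS17}
P.~G. Doyle and J.~Steiner. Commuting time geometry of ergodic Markov chains. arXiv:1107.2612, version of October 2017.

\bibitem[Gaudilli\`ere and Landim(2014)]{GL14}
A.~Gaudilli\`ere and C.~Landim. A Dirichlet principle for non reversible Markov chains and some recurrence theorems. \emph{Probab. Theory Related Fields}, 158:55--89, 2014.

\bibitem[Huang and Mao(2018)]{HM18}
L.-J. Huang and Y.-H. Mao. Variational principles of hitting times for non-reversible Markov chains. \emph{J. Math. Anal. Appl.}, 468(2):959--975, 2018.

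\bibitem[Leisen and Mira(2008)]{LM08}
F.~Leisen and A.~Mira. An extension of Peskun and Tierney orderings to continuous time Markov chains. \emph{Statist. Sinica}, 18:1641--1651, 2008.

\bibitem[Levin and Peres(2017)]{LP17}
D.~A. Levin and Y.~Peres. \emph{Markov Chains and Mixing Times}. American Mathematical Society, second edition, 2017.

\bibitem[Oliveira(2012)]{Oliveira12}
R.~I. Oliveira. Mixing and hitting times for finite Markov chains. \emph{Electron. J. Probab.}, 17, no.~70, 2012.

\bibitem[Peskun(1973)]{Pesk73}
P.~H. Peskun. Optimum Monte-Carlo sampling using Markov chains. \emph{Biometrika}, 60:607--612, 1973.

\bibitem[Rey-Bellet and Spiliopoulos(2016)]{RS16}
L.~Rey-Bellet and K.~Spiliopoulos. Improving the convergence of reversible samplers. \emph{J. Stat. Phys.}, 164:472--494, 2016.

\end{thebibliography}

\end{document}
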